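# Minimal coordinate projections of SDPs by substitution

Claude

*Autonomous unpublished manuscript*

***Abstract*— Permenter and Parrilo showed that, among the coordinate projections that preserve the cone, the affine constraints and the cost of a semidefinite program, there is a unique one of least rank. This projection gives an equivalent block-diagonal program, and for rational data it can be found in polynomial time. We give a short, self-contained proof. After the linear equations are solved for a set of pivot entries, a single substitution shows which projections preserve them. The projector onto the kernel of the constraints and the minimum-norm solution drop out of both the proof and the algorithm, and so does the distinction between general and disjointly supported constraints.**

## I. Introduction

A semidefinite program (SDP) can have sparse optimal solutions even when every entry of the variable appears in the data. Permenter and Parrilo [1] detect this by looking for a set of entries whose erasure keeps every feasible point feasible, at the same cost. Their central result is that, under three invariance conditions, there is a unique best set to erase and an efficient algorithm finds it. The result is spread over Sections I and IV of [1], and we collect it below as the Main Theorem.

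The argument outlined in [1], where most proofs are omitted, rests on two characterizations. Invariance of the cone is handled by the Schur product theorem and a cited classification of binary positive semidefinite matrices. Invariance of the affine set is handled by a theorem on orthogonal projections, stated through the minimum-norm solution and the projector onto the kernel of the constraints. A test that reads only sparsity patterns is given just for constraint matrices with disjoint supports.

The closest complete treatments we know are the later paper [2] and the thesis [3]. They consider general subspaces, with a slightly different condition on the cost, and then derive combinatorial variants. They keep the same description of invariant affine sets [2, Lemma 3.1]. For the cone they use Jordan algebras and arguments of Størmer [2, Theorem 2.1].

Our observation is that row reduction makes the sparsity test valid for *every* consistent system of equations. Both directions of the test then follow from one identity, equation (4), which involves no orthogonality or duality. The cone needs only one evaluation of a quadratic form. The sole outside result we use is that Gauss–Jordan elimination of a rational system takes polynomial time [4, Section 3.3].

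The ingredients have precedents. For homogeneous equations, Lemma 2 is a linear-algebra form of the fact that the fundamental circuits of one basis determine the components of a matroid [5]. The statement of Lemma 1 is in [1], and the three-index test in its proof is familiar from work on binary positive semidefinite matrices; see [6]. The closing monotonicity argument is that of [1], [2], which we phrase as forward chaining for Horn clauses [7].

The rest of this section states the theorem. Sections II and III turn the invariance conditions into rules on entries, and Section IV completes the proof. Section V, which the proof does not use, gives short derivations of the three numbered theorems of [1].

### A. Notation

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices with inner product $X\cdot Y=\operatorname{Tr}(XY)$, and let $\mathbb S^n_+$ be its positive semidefinite (psd) cone. A *position* is an unordered pair $e=\{i,j\}$ of indices in $[n]=\{1,\dots,n\}$, with $i=j$ allowed. The $N=n(n+1)/2$ entries $X_e=X_{ij}$ are coordinates on $\mathbb S^n$.

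A *mask* is a matrix $M\in\mathbb S^n$ with entries in $\{0,1\}$. Masks are ordered entrywise. The *coordinate projection* of $M$ is the entrywise product $P_M(X)=M\circ X$. Its rank is the number of positions with $M_e=1$.

### B. Admissible masks

Given $C,A_1,\dots,A_m\in\mathbb S^n$ and $b\in\mathbb R^m$, put $\mathcal A=\{X\in\mathbb S^n: A_i\cdot X=b_i\text{ for all } i\in[m]\}$ and consider

$$\text{minimize } C\cdot X\quad\text{subject to } X\in\mathcal A\cap\mathbb S^n_+. \tag{1}$$

Call a mask $M$ *admissible* if

- (a) $P_M(\mathbb S^n_+)\subseteq\mathbb S^n_+$;
- (b) $P_M(\mathcal A)\subseteq\mathcal A$;
- (c) $P_M(C)=C$.

Since $P_M$ is self-adjoint, these are exactly the conditions of [1].

For $\mathcal K=\mathbb S^n_+$ or $\mathcal K=\mathcal A$, let $\mathrm{cl}_{\mathcal K}(M)$ be the entrywise minimum of all masks $M'\ge M$ with $P_{M'}(\mathcal K)\subseteq\mathcal K$. Algorithm 1 of [1] starts from the mask of nonzero entries of $C$. It applies $\mathrm{cl}_{\mathbb S^n_+}$ and $\mathrm{cl}_{\mathcal A}$ in turn until a full pass changes nothing.

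### C. The main result

**Main Theorem** (Permenter and Parrilo [1]). *The following hold for every SDP (1).*

1. *There is an admissible mask $M^*$ with $M^*\le M$ for all admissible $M$. In particular, $P_{M^*}$ is the unique coordinate projection of least rank satisfying (a)–(c).*
2. *The support of $M^*$ is $\bigcup_t S_t\times S_t$ for disjoint sets $S_t\subseteq[n]$. Hence $\mathbb S^n_+\cap\operatorname{rng}P_{M^*}$ is a direct sum of psd cones of orders $|S_t|$.*
3. *Restricting (1) to $\operatorname{rng}P_{M^*}$ changes neither its optimal value nor whether that value is attained.*
4. *Algorithm 1 of [1] terminates and returns $M^*$.*
5. *For rational data, $M^*$ and both closure operators can be computed in polynomial time.*

## II. Positivity and transitivity

We first express (a) as a rule on the entries of $M$.

**Lemma 1.** *A mask $M$ satisfies (a) if and only if*

$$M_{ij}=M_{jk}=1\ \Longrightarrow\ M_{ik}=1\qquad\text{for all } i,j,k\in[n]. \tag{Ra}$$

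*In that case its support is $\bigcup_t S_t\times S_t$ for disjoint sets $S_t\subseteq[n]$.*

*Proof:* Assume (a). Then $M=P_M(\mathbf 1\mathbf 1^T)$ is psd. Suppose $M_{ij}=M_{jk}=1$, and let $v=u_i-u_j+u_k$, where $u_1,\dots,u_n$ is the standard basis of $\mathbb R^n$. Whether or not the indices are distinct,

$$0\le v^TMv=M_{ii}+M_{jj}+M_{kk}-4+2M_{ik}\le 2M_{ik}-1. \tag{2}$$

Hence $M_{ik}=1$.

Assume (Ra). The support of $M$ is then a symmetric and transitive relation, so it is an equivalence relation on the indices that occur in it. Let the $S_t$ be its classes. Up to permutation, $P_M(X)$ is block-diagonal, consisting of the principal submatrices of $X$ on the sets $S_t$ and possibly a zero block. It is therefore psd whenever $X$ is. ∎

## III. Affine sets in solved form

Next we treat (b). Suppose $\mathcal A$ is nonempty. Gauss–Jordan elimination divides the positions into *pivots* $p$ and *free* positions $f$, and describes $\mathcal A$ by

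$$X_p=\beta_p+\sum_{f\text{ free}}\alpha_{pf}X_f\qquad\text{for every pivot }p. \tag{3}$$

Any description of this form will do.

**Lemma 2.** *Let $\mathcal A$ be given by (3). A mask $M$ satisfies (b) if and only if*

$$M_p=1\ \text{ whenever }\beta_p\ne0,\qquad M_p=M_f\ \text{ whenever }\alpha_{pf}\neq0. \tag{Rb}$$

*Proof:* Let $X\in\mathcal A$ and $Y=M\circ X$. Substituting (3) into $Y_p=M_pX_p$ gives

$$Y_p-\beta_p-\sum_f\alpha_{pf}Y_f\;=\;(M_p-1)\beta_p+\sum_f(M_p-M_f)\,\alpha_{pf}X_f. \tag{4}$$

Condition (b) says that the left side vanishes for every pivot $p$ and every $X\in\mathcal A$. The free entries $X_f$ take arbitrary values, so this happens exactly when the constant term and all coefficients on the right are zero. That is (Rb). ∎

If $\mathcal A$ is empty, elimination detects this. Condition (b) is then vacuous, and we take (Rb) to be the empty list.

## IV. Propagation algorithm

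Condition (c) is already a rule on entries:

$$M_e=1\ \text{ whenever } C_e\ne0. \tag{Rc}$$

Read each equality $M_p=M_f$ in (Rb) as the two implications $M_p=1\Rightarrow M_f=1$ and $M_f=1\Rightarrow M_p=1$. Every rule in (Ra)–(Rc) then says that if certain entries equal one (at most two, possibly none), so does a specified entry. For any list of such rules and any starting mask $M$, we can run the following procedure.

> **Propagation.** While $M$ violates a rule in the list, set the entry in that rule's conclusion to one.

### A. Proof of the Main Theorem

Each step turns a zero into a one, so propagation stops within $N$ steps, at a mask that obeys the list. If $M'$ obeys the list and $M\le M'$, then a step preserves $M\le M'$: the premises of the rule hold in $M'$, and hence so does its conclusion. Thus, in whatever order the steps are taken,

$$\textit{propagation returns the least mask that lies above the starting mask and obeys the list.} \tag{5}$$

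*Parts 1 and 2.* By Lemmas 1 and 2, a mask is admissible exactly when it obeys (Ra)–(Rc). Propagating these rules from the zero mask gives $M^*$, by (5). Any other admissible mask has more ones, so its projection has larger rank. Lemma 1 gives the blocks.

*Part 3.* If $X$ is feasible, then $P_{M^*}(X)$ is feasible by (a) and (b). By (c), its cost is $C\cdot P_{M^*}(X)=P_{M^*}(C)\cdot X=C\cdot X$. The original and restricted problems therefore attain the same set of objective values.

*Part 4.* By (5) and the two lemmas, $\mathrm{cl}_{\mathbb S^n_+}$ is propagation of (Ra), and $\mathrm{cl}_{\mathcal A}$ is propagation of (Rb). The initial mask of the algorithm is obtained by propagating (Rc) from zero. So Algorithm 1 of [1] is propagation of (Ra)–(Rc) in a particular order. It returns $M^*$ after at most $N+1$ passes.

*Part 5.* One elimination produces (3), with at most $m$ pivots. There are $O(n^3+mn^2)$ rules, and each of the at most $N$ propagation steps is found by scanning them. ∎

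### B. An example

Take $n=3$ and minimize $X_{11}$ over psd matrices satisfying

$$X_{12}+X_{13}-X_{23}=1,\qquad X_{12}+X_{22}-X_{33}=1,\qquad X_{13}-X_{23}+X_{22}-X_{33}=0.$$

Every position occurs in the data, and any two of the equations overlap. Elimination gives

$$X_{12}=1,\qquad X_{13}=X_{23},\qquad X_{22}=X_{33}.$$

Rule (Rc) sets $M_{11}=1$, and (Rb) sets $M_{12}=1$. Then (Ra) sets $M_{22}=1$, and (Rb) sets $M_{33}=1$. No rule is now violated, so the blocks are $\{1,2\}$ and $\{3\}$.

## V. Other characterizations of invariance

The proof above bypasses Theorems 1–3 of [1]. For completeness we derive them here in their original generality, keeping their numbers. Throughout this section $\mathcal A$ is nonempty, as it is in those statements.

### A. Coordinate projections

**Theorem 1.** *A mask $M$ satisfies (b) if and only if there is $T\in\mathbb R^{m\times m}$ with $Tb=b$ and $M\circ A_i=\sum_jT_{ij}A_j$ for all $i$.*

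*Proof:* Given $T$, every $X\in\mathcal A$ satisfies $A_i\cdot P_M(X)=(M\circ A_i)\cdot X=(Tb)_i=b_i$.

Conversely, assume (b), and write (3) as $B_p\cdot X=\beta_p$ with $B_p\in\mathbb S^n$. Row operations are reversible, so there are matrices $U,W$ with

$$(B_p,\beta_p)=\sum_jU_{pj}(A_j,b_j),\qquad (A_i,b_i)=\sum_pW_{ip}(B_p,\beta_p).$$

By (Rb), $M\circ B_p=M_pB_p$ and $M_p\beta_p=\beta_p$. Hence $T=W\operatorname{diag}(M_p)\,U$ works. ∎

**Theorem 2.** *Suppose the $A_i$ have pairwise disjoint supports. A mask $M$ satisfies (b) if and only if, for each $i$, either $M\circ A_i=A_i$, or else $M\circ A_i=0$ and $b_i=0$.*

*Proof:* An equation with $A_i=0$ has $b_i=0$ and can be dropped. Solve each remaining equation for any one of its variables. By disjointness, the result has the form (3). Rule (Rb) then says that $M$ is constant on the support of each $A_i$, with value one if $b_i\neq0$. ∎

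In this case, propagating (Rb) fills the support of $A_i$ exactly when $b_i\neq0$ or that support meets the support of $M$. This is the formula for $\mathrm{cl}_{\mathcal A}$ in [1, Proposition 4].

### B. Orthogonal projections

Let $\pi_{\mathcal U}$ denote the nearest-point map of a nonempty affine subspace $\mathcal U\subseteq\mathbb S^n$. The last theorem of [1] is an instance of a symmetric statement, so only one implication needs proof. The symmetry is known for closed convex sets; see [8], and [9, Corollary 1] for a subspace and a cone.

**Lemma 3.** *For nonempty affine subspaces $\mathcal U,\mathcal V\subseteq\mathbb S^n$, we have $\pi_{\mathcal U}(\mathcal V)\subseteq\mathcal V$ if and only if $\pi_{\mathcal V}(\mathcal U)\subseteq\mathcal U$.*

*Proof:* Assume the first inclusion. Take $X\in\mathcal U$, and put $Y=\pi_{\mathcal V}(X)$ and $Z=\pi_{\mathcal U}(Y)$. Then $Z\in\mathcal U\cap\mathcal V$. Since $Y,Z\in\mathcal V$, we have $(X-Y)\cdot(Z-Y)=0$. Since $X,Z\in\mathcal U$, we have $(X-Z)\cdot(Z-Y)=0$. Subtracting gives $\|Z-Y\|^2=0$, so $Y=Z\in\mathcal U$. The converse follows by exchanging $\mathcal U$ and $\mathcal V$. ∎

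**Theorem 3.** *Let $X^\star$ be the point of $\mathcal A$ of least Frobenius norm, and let $Q$ be the orthogonal projection onto $\{X:A_i\cdot X=0\text{ for all }i\}$. An orthogonal projection $P$ on $\mathbb S^n$ satisfies $P(\mathcal A)\subseteq\mathcal A$ if and only if $\operatorname{rng}P$ contains $X^\star$ and is invariant under $Q$.*

*Proof:* By Lemma 3, $P(\mathcal A)\subseteq\mathcal A$ exactly when $\pi_{\mathcal A}(X)=X^\star+Q(X)$ lies in $\operatorname{rng}P$ for all $X\in\operatorname{rng}P$. The case $X=0$ says that $X^\star\in\operatorname{rng}P$. Given this, the other cases say that $\operatorname{rng}P$ is invariant under $Q$. ∎

For $P=P_M$, Theorem 3 gives a second list of rules equivalent to (b). The mask must equal one on the support of $X^\star$. If $M_{ij}=1$, it must also equal one on the support of $Q(u_iu_j^T+u_ju_i^T)$. By (5), propagating this list also computes $\mathrm{cl}_{\mathcal A}$, which is [1, Proposition 3].

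## VI. Conclusion

The existence, uniqueness, block structure and efficient computation of the minimal coordinate projection follow from inequality (2), identity (4) and propagation. Row reduction is the only linear algebra the algorithm needs. We have not addressed the comparison with earlier sums-of-squares preprocessing methods that the introduction of [1] announces without proof.

## References

[1] F. Permenter and P. A. Parrilo. Finding sparse, equivalent SDPs using minimal coordinate projections. In *54th IEEE Conference on Decision and Control*, pages 7274–7279, 2015.

[2] F. Permenter and P. A. Parrilo. Dimension reduction for semidefinite programs via Jordan algebras. *Mathematical Programming*, 181(1), 2020. Numbering follows arXiv:1608.02090.

[3] F. Permenter. *Reduction methods in semidefinite and conic optimization*. PhD thesis, Massachusetts Institute of Technology, 2017.

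[4] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[5] S. Krogdahl. The dependence graph for bases in matroids. *Discrete Mathematics*, 19:47–59, 1977.

[6] A. N. Letchford and M. M. Sørensen. Binary positive semidefinite matrices and associated integer polytopes. *Mathematical Programming*, 131:253–271, 2012.

[7] W. F. Dowling and J. H. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *Journal of Logic Programming*, 1(3):267–284, 1984.

[8] A. Manavi, H. Vogt, and J. Voigt. Domination of semigroups associated with sectorial forms. *Journal of Operator Theory*, 54(1):9–25, 2005.

[9] A. B. Németh and S. Z. Németh. Lattice-like subsets of Euclidean Jordan algebras. arXiv:1401.3581, 2014.
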